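# Lipschitz Feedback Policies below the Expert's Constant: Robustness Lower Bounds, Rigidity and an Exact Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-constrained imitation learning lowers the Lipschitz constant $\alpha$ of a policy below the expert's constant $\alpha^*$ in order to resist adversarial measurement errors. In this work, we ask whether the closed loop does become more robust. For small errors, we prove that the opposite happens. Our analysis covers smooth single-input systems and a class of multi-input linear quadratic problems, with open-loop growth dominated by the discount. We show that a policy of moderate regret can be robust only by staying uniformly close to the expert. In the linear quadratic case, errors of size $\zeta$ on a region of radius $r\gg\zeta$ cost the expert $\Theta(\zeta^2)$, while they cost every such $\alpha$-Lipschitz policy $\Omega((\alpha^*-\alpha)r\zeta)$. This order is sharp. We also classify the policies that lose only $o(\zeta)$: they are exactly the optimal policies under a convex input constraint. Finally, for nonexpansive linear plants, we find the exact frontier between regret and robustness over all causal controllers. It is a line segment.

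## I. Introduction

A small Lipschitz constant limits how far a corrupted measurement can move the control input. Al Makdah, Krishnan and Pasqualetti [1] use this fact to learn policies from an optimal expert under a constraint $\mathrm{lip}(\pi)\le\alpha$. They evaluate a policy by its nominal regret $\mathcal R$ and by the additional cost $\mathcal S$ caused by measurement errors. Their upper bound on $\mathcal S$ shrinks with $\alpha$, while their upper bound on $\mathcal R$ grows. From this and from experiments, they suggest that $\alpha$ tunes a tradeoff between the two.

Upper bounds cannot confirm this picture. The additional cost depends both on how far the input moves and on how much that movement costs, and the second factor vanishes to first order at the optimal policy. We therefore ask: (i) does going below the expert's Lipschitz constant improve closed-loop robustness, and (ii) which policies share the expert's insensitivity to first order?

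**Related work.** *Smooth policies:* Bounding or regularizing the sensitivity of a policy is a standard defense against perturbed observations [1]–[4]. It is supported by upper bounds on the performance loss and by experiments. We are not aware of a lower bound on $\mathcal S$ that holds across a class of nonlinear Lipschitz policies.

*Performance and robustness:* Tradeoffs have been proved for linear filters with uncertain noise statistics [5], and for linear quadratic control with stochastic and adversarial process noise [6]. In the other direction, the optimal policy is also the best robust policy when actions are finite and perturbations never change the optimal action [7]. The second-order insensitivity of optimal linear quadratic controllers is well known; see, e.g., [8]. Our main results are converses that deduce optimality from robustness.

*Techniques:* Our adversary makes one initial state look like another, as in the undetectable attacks of [9]. Deriving a gradient identity from such comparisons is the envelope argument of mechanism design [10]. A static, scalar ancestor of our classification is the description of incentive-compatible decision rules in [11]. We derive uniform estimates from a Liouville theorem by the doubling and rescaling method of [12].

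**Contributions.** We prove (i) a bound on the distance to the expert in terms of $\mathcal S$, uniform over policies and disturbance sizes (Theorem III.1); (ii) sharp bounds on the best robustness available with $\alpha\le\alpha^*$ (Theorem III.2); (iii) a classification of the policies with $\mathcal S=o(\zeta)$ (Theorem IV.1); and (iv) an exact tradeoff between $\mathcal R$ and $\mathcal S$ (Theorem IV.2). Thus a tradeoff exists, as [1] suggests, but for small disturbances lowering $\alpha$ from $\alpha^*$ worsens both metrics. Results (i)–(iii) apply to the linear benchmark of [1].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_H^2=v^\top Hv$, and $\mathcal B_r$ for the closed ball of radius $r$ about the origin. The Jacobian of a map $g$ is $Dg$, and its Lipschitz constant is $\mathrm{lip}(g)$. The closed-loop map is $f_\pi(x)=f(x,\pi(x))$, with iterates $f_\pi^t$.

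## II. Problem formulation and outline of the analysis

In this section, we state the assumptions and describe the method of proof.

### A. Problem setup

Following [1], consider
$$x_{t+1}=f(x_t,u_t),\qquad y_t=x_t+\delta_t,\qquad \|\delta_t\|\le\zeta,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and cost $\sum_t\gamma^tc(x_t,u_t)$, where $c\ge0$ and $\gamma\in(0,1)$. The expert $\pi^*$ is optimal for $\delta=0$ and has value $V^*$. Let $V^\pi_\delta(x)$ be the cost of $u_t=\pi(y_t)$ from $x$, and let $V^\pi=V^\pi_0$. The two metrics are
$$\mathcal R(\pi)=\sup_{x\in\mathcal B_r}\{V^\pi(x)-V^*(x)\},\qquad 
\mathcal S_\zeta(\pi)=\sup_{x\in\mathcal B_r}\ \sup_{\delta}\{V_\delta^\pi(x)-V^\pi(x)\}.$$
The inner supremum is over all admissible disturbance sequences. We also use the advantage function
$$a(x,u)=c(x,u)+\gamma V^*(f(x,u))-V^*(x).$$
Fix constants $M,\beta\ge1$ with $\gamma\beta^2<1$.

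**Assumption II.1 (*System properties*).** The map $f$ is $C^1$ and Lipschitz. Any two trajectories driven by the same inputs satisfy $\|x_t-x_t'\|\le M\beta^t\|x_0-x_0'\|$.

**Assumption II.2 (*Expert properties*).**

(i) $V^*$ is continuous, $a$ is $C^2$, and $a(x,u)\ge\mu\|u-\pi^*(x)\|^2$ for some $\mu>0$.

(ii) $\pi^*$ is $C^1$ and Lipschitz, and $D\pi^*$ has rank $m$ on $\mathcal B_r$.

(iii) There are $\lambda<1$ and a norm with $\|x\|\le|x|_*\le M\|x\|$ such that $|f_{\pi^*}(x)|_*\le\lambda|x|_*$.

Write $\mathcal E_s=\{x:|x|_*\le s\}$. Let $\Pi_\alpha$ be the set of policies $\pi:\mathbb R^n\to\mathbb R^m$ with $\mathrm{lip}(\pi)\le\alpha$ and
$$\|f_\pi^t(x)-f_\pi^t(x')\|\le M\beta^t\|x-x'\|\qquad(x,x'\in\mathcal B_r,\ t\ge0).\tag{1}$$
Since $\beta\ge1$, condition (1) is weaker than the incremental exponential stability assumed in [1].

**Example 1 (*Linear quadratic setting*).** Let $f=Ax+Bu$ and $c=\|x\|_Q^2+\|u\|_R^2$, with $Q,R\succ0$. Then $V^*=\|x\|_P^2$, $\pi^*=Kx$ and $a=\|u-Kx\|_H^2$, where
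$$H=R+\gamma B^\top PB,\quad HK=-\gamma B^\top PA,\quad \Lambda=A+BK,\quad P=Q+\gamma A^\top P\Lambda.\tag{2}$$
By the *LQ setting* we mean that, in addition, $A$ is invertible, $B$ has rank $m$, and $\sqrt\gamma A$ and $\Lambda$ are Schur stable. Stability of $\sqrt\gamma A$ says that the zero policy has finite cost. Assumptions II.1 and II.2 then hold for suitable $M,\beta$. Every input sequence satisfies
$$\sum_t\gamma^tc(x_t,u_t)-V^*(x_0)=\sum_t\gamma^t\|u_t-Kx_t\|_H^2.\tag{3}$$
This follows by telescoping, since $\gamma^t\|x_t\|^2\to0$ if either side is finite. In particular,
$$\alpha^*=\|K\|,\qquad \mathcal S_\zeta(\pi^*)=\frac{\|H^{1/2}K\|^2}{1-\gamma}\,\zeta^2.\tag{4}$$

**Assumption II.3 (*Input structure*).** Either $m=1$, or the LQ setting holds with
$$\vartheta:=\alpha\|A^{-1}B\|<1,\qquad \gamma\|A\|^2(1+\vartheta)\le1.\tag{5}$$

For fixed $\gamma$ and $\alpha$, condition (5) holds for any plant sampled fast enough.

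### B. Outline of the analysis

Suppose that a smooth policy has a surjective Jacobian at a state where its input can be improved to first order. An adversary can then worsen that input to first order. A general Lipschitz policy escapes this reasoning in three ways. It can be flat wherever it is wrong. It can oscillate on the scale $\zeta$. It can also waste cost in nominal operation, which lowers the difference defining $\mathcal S_\zeta$.

We use an attack whose effect does not involve the derivative of the policy. From the state $y+d$, the adversary replays the measurements that the state $y$ would have produced. If this gains little, the gradient of $V^\pi-V^*$ nearly satisfies an adjoint equation. We prove that exact solutions of this equation are projections onto convex sets in the LQ setting, and that bounded solutions are trivial. Rescaling turns the latter fact into a uniform estimate.

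## III. Robustness below the expert's Lipschitz constant

This section answers question (i), first for nonlinear systems and then, with matching bounds, in the LQ setting.

### A. Robustness forces imitation

**Theorem III.1 (*Distance to the expert in terms of robustness*).** Let Assumptions II.1–II.3 hold. There is a constant $C$ such that, for every $\zeta>0$ and every $\pi\in\Pi_\alpha$ with $C\sqrt{\mathcal R(\pi)}\le r/2$,
$$\|\pi(x)-\pi^*(x)\|\le C\left(\frac{\mathcal S_\zeta(\pi)}{\zeta}+\zeta\right)\qquad\text{whenever } |x|_*\le r-C\sqrt{\mathcal R(\pi)}.$$
In the LQ setting, $C$ does not depend on $r$.

The proof is in Appendix C. The allowed regret does not shrink with $\zeta$. Some restriction on regret is necessary, because constant policies have $\mathcal S_\zeta=0$.

Suppose that $\alpha$ is smaller than the Lipschitz constant of $\pi^*$ on $\mathcal E_{r/2}$. Then every $\alpha$-Lipschitz policy errs by at least a fixed $\epsilon>0$ somewhere in that set. Every policy covered by the theorem thus has $\mathcal S_\zeta(\pi)\ge\epsilon\zeta/C-\zeta^2$, whatever loss function and data produced it. In contrast, $\mathcal S_\zeta(\pi^*)=O(\zeta^2)$, because $a(x,\pi^*(x+\delta))=O(\zeta^2)$ along the expert's perturbed trajectories.

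### B. Best achievable robustness

**Theorem III.2 (*Price of a smaller Lipschitz constant*).** Consider the LQ setting, and let Assumption II.3 hold with $\alpha=\alpha^*$. There are $\kappa,C'>0$ and $\alpha_0<\alpha^*$, independent of $r$ and $\zeta$, such that
$$\mathcal S^{\min}_\zeta(\alpha)=\inf\{\mathcal S_\zeta(\pi):\ \pi\in\Pi_\alpha,\ \mathcal R(\pi)\le\kappa r^2\}$$
has the following properties.

***(i) Lower bound:*** $\mathcal S^{\min}_\zeta(\alpha)\ge\kappa(\alpha^*-\alpha)r\zeta-\zeta^2$ for all $\alpha\le\alpha^*$.

***(ii) Upper bound:*** $\mathcal S^{\min}_\zeta(\alpha)\le C'[(\alpha^*-\alpha)r\zeta+\zeta^2]$ for all $\alpha\in[\alpha_0,\alpha^*]$.

***(iii) Exact constant:*** If $KK^\top=(\alpha^*)^2I$, which is automatic for $m=1$, then
$$\mathcal S^{\min}_\zeta(\alpha^*)/\mathcal S_\zeta(\pi^*)\to1\qquad\text{as }\zeta/r\to0.$$

The proof is in Appendix D. By (i) and (4), once $\alpha^*-\alpha$ exceeds a constant multiple of $\zeta/r$, every policy in the class is worse than the expert in both metrics. Part (iii) handles the remaining values: no $\alpha\le\alpha^*$, even one tuned to $\zeta$, improves on the expert's robustness by a fixed percentage as $\zeta/r\to0$.

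## IV. Robust policies and the exact tradeoff

We now drop the restriction on regret and turn to question (ii).

### A. Classification of robust policies

**Theorem IV.1 (*Robustness is constrained optimality*).** Consider the LQ setting under Assumption II.3. Let $\pi(0)=0$ and $\mathrm{lip}(\pi)\le\alpha$, and let (1) hold on all of $\mathbb R^n$. The following are equivalent:

(i) $\liminf_{\zeta\to0}\mathcal S_\zeta(\pi)/\zeta=0$ for every $r$.

(ii) For some closed convex set $U\subseteq\mathbb R^m$, the policy $\pi$ is optimal from every initial state under the constraint $u_t\in U$.

(iii) There is $C$ such that $\mathcal S_\zeta(\pi)\le C\zeta^2$ for all $r$ and $\zeta$.

Moreover, for every closed convex $U\ni0$, the constrained optimal policy is Lipschitz, satisfies (iii), and satisfies (1) on $\mathbb R^n$ for suitable $M,\beta$.

The proof is in Appendix E. Condition (i) mentions neither constraints nor optimality, yet it forces both. Limiting the *range* of the input and reoptimizing is therefore the only way, within this class, to modify the expert without a first-order loss of robustness.

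If $0$ is interior to $U$, the constraint is inactive near the origin, so $\pi=\pi^*$ there. Hence (i) fails for every policy in the class that has $\mathrm{lip}(\pi)<\alpha^*$ and whose range contains a neighborhood of $0$.

### B. The frontier between regret and robustness

Both metrics make sense for any deterministic causal controller, including discontinuous ones and ones with memory. Define
$$\sigma=\max_{\|d\|=1}\sum_t\gamma^t\|KA^td\|_H^2.$$
By (3), $\sigma r^2$ is the regret of applying no control.

**Theorem IV.2 (*Exact tradeoff*).** Consider the LQ setting with $\|A\|\le1$, and let $r/\zeta$ be an integer. Every causal controller with finite regret satisfies
$$\frac{\mathcal R}{r^2}+\frac{\mathcal S_\zeta}{\zeta^2}\ge\sigma.$$
For each $\theta\in[0,1]$, a linear controller with memory attains $\mathcal R=(1-\theta)\sigma r^2$ and $\mathcal S_\zeta=\theta\sigma\zeta^2$.

The proof is in Appendix F. For other values of $r/\zeta$, the inequality holds with the denominator $\zeta^2$ replaced by $(r/\lceil r/\zeta\rceil)^2$. For fixed $\theta<1$, the frontier controllers deviate from the expert by order $r$ and still lose only $O(\zeta^2)$. Theorem III.1 therefore depends on the policy being memoryless.

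## V. Examples

### A. The vehicle benchmark

The linear benchmark of [1] consists of two identical double integrators with sampling time $0.1$, $\gamma=0.82$, $Q=0.1I$ and $R=0.1I$. The Riccati equation gives a stabilizing gain of about $-(0.157,\,0.498)$ on each axis. Thus $\alpha^*<0.53$ and $KK^\top=(\alpha^*)^2I$.

Here $\|A\|<1.05125$, $\|B\|=0.1$ and $\|A^{-1}B\|<0.101$. For $\alpha\le0.53$, condition (5) holds, and $\beta=1.10425$ satisfies both $\|A\|+\alpha\|B\|\le\beta$ and $\gamma\beta^2<1$. Hence $\Pi_\alpha$ contains *all* $\alpha$-Lipschitz policies, and Theorems III.1, III.2 and IV.1 apply. Our constants come from a compactness argument, so we make no claim about the particular disturbances simulated in [1].

### B. A discontinuous policy that is more robust than the expert

The Lipschitz restriction in Theorem III.2-(iii) cannot be dropped. We show this by quantizing the state, in the spirit of Witsenhausen's example [13].

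Take $A=3/4$, $B=R=1$ and $Q=(1-3\gamma/8)/(2\gamma)$. Then $H=3/2$ and $K=-1/4$. Let $[y]$ be a nearest odd multiple of $8\zeta$, and set
$$\pi(y)=\big[\,[y]/2\,\big]-\tfrac34[y].$$
Put $\xi_t=x_t-[y_t]$, so that $|\xi_0|\le9\zeta$ and $x_{t+1}=[[y_t]/2]+\frac34\xi_t$. Since $\frac34\cdot9\zeta+\zeta<8\zeta$, no later disturbance changes the rounding, and $\xi_t=(3/4)^t\xi_0$.

Moreover, $u_t-Kx_t=\pm4\zeta+\xi_t/4$. By (3), the excess cost of every trajectory differs from $24\zeta^2/(1-\gamma)$ by a number in $[-108\zeta^2,126\zeta^2]$. Therefore, for every $r$,
$$\mathcal R(\pi)\le\frac{150\zeta^2}{1-\gamma},\qquad\mathcal S_\zeta(\pi)\le234\zeta^2,\qquad\text{whereas}\qquad\mathcal S_\zeta(\pi^*)=\frac{3\zeta^2}{32(1-\gamma)}.$$
The regret vanishes with $\zeta$, and the gain in robustness is unbounded as $\gamma\to1$.

## VI. Conclusion

For small measurement errors and moderate regret, a Lipschitz constant below the expert's makes the closed loop less robust, at a rate that we determined up to constants. The policies that keep the expert's second-order robustness are the optimal policies under convex input constraints. For nonexpansive linear plants, the tradeoff suggested in [1] holds as an exact linear inequality. Our results do not cover plants whose open-loop growth outpaces the discount. Multi-input problems outside (5) also remain open, except for Theorem IV.2.

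## Appendix

Throughout, $e=\pi-\pi^*$ and $W=V^\pi-V^*\ge0$.

### A. The replay attack

**Lemma A.1 (*Replay inequality*).** Let $T\ge1$, $h=\zeta/(M\beta^T)$, $\|d\|\le h$ and $y+d\in\mathcal B_r$. Put $y_t=f_\pi^t(y)$ and $u_t=\pi(y_t)$. Let $x_t$ be the trajectory from $y+d$ under the inputs $u_t$. If $W(y)$ and $W(y+d)$ are finite, then
$$W(y+d)-W(y)\ge\sum_{t<T}\gamma^t[a(x_t,u_t)-a(y_t,u_t)]+\gamma^T[W(x_T)-W(y_T)]-\mathcal S_\zeta(\pi).$$

*Proof.* Choose $\delta_t=y_t-x_t$ for $t<T$, and $\delta_t=0$ afterwards. This sequence is admissible by Assumption II.1, and it makes the policy apply $u_0,\dots,u_{T-1}$ from $y+d$. Telescoping gives
$$\sum_{t<T}\gamma^ta(x_t,u_t)+\gamma^TW(x_T)=V_\delta^\pi(y+d)-V^*(y+d)\le W(y+d)+\mathcal S_\zeta(\pi).$$
For $d=0$, the left side equals $W(y)$. Subtracting proves the claim. ∎

### B. Rigidity of limit systems

A *limit system* consists of bounded sequences of matrices $A_t,B_t,K_t$ and $H_t\succ0$, vectors $b_t$, $\alpha$-Lipschitz maps $\pi_t:\mathbb R^n\to\mathbb R^m$, and $C^1$ functions $W_t$ on $\mathbb R^n$. With
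$$e_t(z)=\pi_t(z)-K_tz,\qquad F_t(z)=A_tz+B_t\pi_t(z)+b_t,\qquad q_t=\tfrac12\nabla W_t,$$
we require, for all $t\ge0$ and $k\ge1$,
$$W_t=\|e_t\|_{H_t}^2+\gamma W_{t+1}\circ F_t,\tag{6}$$
$$q_t=-K_t^\top H_te_t+\gamma A_t^\top q_{t+1}\circ F_t,\tag{7}$$
$$\sup_t\mathrm{lip}(q_t)<\infty,\qquad\mathrm{lip}(F_{t+k-1}\circ\cdots\circ F_t)\le M\beta^k.\tag{8}$$
The system is of *LQ type* if its matrices are the constant matrices of the LQ setting. Define
$$g_t=H_te_t+\gamma B_t^\top q_{t+1}\circ F_t.$$

**Lemma A.2 (*Orthogonality and convexity*).** Along any Lipschitz curve $z(\tau)$, the input $u(\tau)=\pi_t(z(\tau))$ satisfies $g_t(z)^\top u'=0$ for almost every $\tau$. If $m=1$, every $W_t$ is convex.

*Proof.* Drop the index $t$, and write $z^+=F_t(z)$ and $q^+=q_{t+1}(z^+)$. The quantities $u,e,g,q,z^+,q^+$ are Lipschitz in $\tau$. Differentiating (6) and using $e'=u'-Kz'$ gives
$$q^\top z'=(-K^\top He+\gamma A^\top q^+)^\top z'+g^\top u'.$$
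By (7), $g^\top u'=0$ almost everywhere.

Let $m=1$. Then $u'=0$ almost everywhere on $\{g\ne0\}$, and $g'=0$ almost everywhere on $\{g=0\}$. Hence $g'u'=0$ almost everywhere. Differentiate (7), and substitute $Kz'=u'-e'$ and $Az'=(z^+)'-Bu'$:
$$q'^\top z'=\|e'\|_H^2-g'u'+\gamma (q^+)'^\top(z^+)'\ge\gamma (q^+)'^\top(z^+)'.$$
Apply this inequality to the successive images of a line. By (8), the right side after $k$ steps is $O((\gamma\beta^2)^k)$, which tends to zero. Thus $q'^\top z'\ge0$ almost everywhere on every line, and $W_t$ is convex. ∎

**Lemma A.3 (*Projection structure*).** Consider a limit system of LQ type under Assumption II.3. Then $\|z\|_P^2+W_t(z)$ is convex, and $v_t=\pi_t-R^{-1}g_t$ maps $\mathbb R^n$ onto $\mathbb R^m$. Moreover, there is a closed convex set $U_t$ such that, for all $z$, the point of $U_t$ nearest to $v_t(z)$ in the norm $\|\cdot\|_R$ is $\pi_t(z)$.

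*Proof.* *(a) The costate is a global coordinate.* Put
$$\eta_t(z)=\gamma\big[P(Az+B\pi_t(z))+q_{t+1}(F_t(z))\big].$$
By (2) and (7),
$$A^\top\eta_t=(P-Q)z+q_t,\qquad g_t=R\pi_t+B^\top\eta_t.\tag{9}$$
The matrix $Y_t=A^\top D\eta_t=P-Q+Dq_t$ is symmetric almost everywhere. Let $\nu=\inf_t\operatorname{ess\,inf}_z\lambda_{\min}(Y_t(z))$, which is finite by (8). We claim that $\nu>0$.

If $m=1$, Lemma A.2 gives $Y_t\succeq P-Q$. This matrix is positive definite, because $A$ is invertible and
$$z^\top(P-Q)z=\min_u\{\|u\|_R^2+\gamma\|Az+Bu\|_P^2\}.$$

Otherwise (5) holds. Then $F_t$ is bi-Lipschitz, so the chain rule applies almost everywhere:
$$Y_t=\gamma A^\top(Q+Y_{t+1}\circ F_t)A(I+Z),\qquad Z=A^{-1}B\,D\pi_t,\quad\|Z\|\le\vartheta.$$
Let $\xi$ be a unit eigenvector of $Y_t(z)$ with eigenvalue $\ell$, and put $w=(I+Z)\xi$. From $\|w-\xi\|\le\vartheta$ and $\|w\|\le1+\vartheta$, we get
$$2w^\top\xi\ge\|w\|^2+1-\vartheta^2\ge2\|w\|^2/(1+\vartheta).$$
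Multiplying $Y_t\xi=\ell\xi$ by $w^\top$ now gives
$$\ell\ge(\lambda_{\min}(Q)+\nu)\chi,\qquad\chi=\gamma\|Aw\|^2/w^\top\xi.$$
By (5), $\chi\le1$. Also $\chi\ge\chi_0:=\gamma(1-\vartheta)\|A^{-1}\|^{-2}>0$. If $\lambda_{\min}(Q)+\nu\le0$, taking infima gives $\nu\ge\lambda_{\min}(Q)+\nu$, which is impossible. Hence $\nu\ge\chi_0(\lambda_{\min}(Q)+\nu)>0$, as claimed.

It follows that $\|z\|_P^2+W_t$ is convex. It also follows that $A^\top\eta_t$ is Lipschitz and strongly monotone, so $\eta_t$ is a bi-Lipschitz bijection of $\mathbb R^n$.

*(b) An eikonal equation.* Regard $u=\pi_t$ and $g=g_t$ as Lipschitz functions of $\eta$, and let $\phi=g^\top R^{-1}g$. Along any line in $\eta$, Lemma A.2 and (9) give $\phi'=2(BR^{-1}g)^\top\eta'$. Thus $\phi$ is $C^1$, with gradient $2BR^{-1}g$.

In particular, $\phi$ and its gradient are invariant under translations by $\ker B^\top$. Since $B$ is injective, $g$ and $u$ depend only on $v=-R^{-1}B^\top\eta=v_t$, which ranges over all of $\mathbb R^m$. Write $u=\Psi(v)$, with $\Psi$ Lipschitz. In the inner product defined by $R$,
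$$\phi(v)=\|v-\Psi(v)\|_R^2,\qquad\nabla\phi(v)=2(v-\Psi(v)).$$

*(c) Its solutions.* Let $U_t=\{\phi=0\}$. Outside $U_t$, the gradient of $\sqrt\phi$ is a locally Lipschitz unit vector field. The negative gradient flow from $v$ has unit speed and reaches $U_t$ at time $\sqrt{\phi(v)}$. Hence $U_t$ is nonempty and $\operatorname{dist}(v,U_t)\le\sqrt{\phi(v)}$. Integrating along a shortest segment to $U_t$ gives the reverse inequality.

If $\bar u\in U_t$ is nearest to $v$, then $w\mapsto\|w-\bar u\|_R^2-\phi(w)$ is nonnegative and vanishes at $v$. Its gradient vanishes there, so $\bar u=\Psi(v)$. The Bunt–Motzkin theorem [14] states that a closed subset of a finite-dimensional Euclidean space is convex if every point has exactly one nearest point in it. Therefore $U_t$ is convex. ∎

**Lemma A.4 (*Liouville property*).** Consider a limit system that has $m=1$, or is of LQ type and satisfies (5). If $e_t,q_t,W_t$ are bounded uniformly in $t$, and $K_0$ has rank $m$, then $e_0\equiv0$.

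*Proof.* If $m=1$, each $W_t$ is convex and bounded, so $q_t\equiv0$.

In the other case, $\operatorname{dist}(v_t,U_t)=\|g_t\|_{R^{-1}}$ is bounded and $v_t$ is onto. A proper closed convex set lies in a half-space, so $U_t=\mathbb R^m$ and $g_t\equiv0$. Then (7) becomes $q_t=\gamma\Lambda^\top q_{t+1}\circ F_t$, and iterating gives $q_t\equiv0$.

In both cases, (7) yields $K_0^\top H_0e_0\equiv0$, and the rank condition gives $e_0\equiv0$. ∎

### C. Proof of Theorem III.1

Suppose that the statement fails for $C=j$, for each $j\in\mathbb N$. Let $\pi$ and $\zeta$ be the corresponding counterexample, with the index $j$ suppressed. Put
$$E(s)=\max_{\mathcal E_s}\|e\|,\qquad s_0=r-j\sqrt{\mathcal R(\pi)}\ge r/2.$$
Then $E(s_0)>j(\mathcal S_\zeta(\pi)/\zeta+\zeta)$. Below, constants in $O(\cdot)$ are independent of $j$ and $T$.

*(a) Choice of scale.* Since $W(x)\ge a(x,\pi(x))$, we have $\mu E(r)^2\le\mathcal R(\pi)\le r^2/(4j^2)$. With $N=j\sqrt\mu/2$, this gives $2NE(r)\le r-s_0$.

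Define $s_{k+1}=s_k+NE(s_k)$, and stop at the first $k$ with $E(s_{k+1})\le2E(s_k)$. Until then $E$ doubles at each step, so by induction $s_{k+1}\le s_0+2NE(s_k)\le r$. The process stops because $E(s_0)>0$ and $E(r)<\infty$.

Set $s=s_k$, $\varepsilon=E(s)$ and $\Omega=\mathcal E_{s+N\varepsilon}$. Then $\|e\|\le2\varepsilon$ on $\Omega$, and as $j\to\infty$,
$$N\to\infty,\qquad\varepsilon\to0,\qquad\zeta=o(\varepsilon),\qquad\mathcal S_\zeta(\pi)=o(\varepsilon\zeta).\tag{10}$$
On $\Omega$ we have $|f_\pi(x)|_*\le\lambda|x|_*+O(\varepsilon)$. Since $s\ge r/2$, every $\mathcal E_{s'}$ with $s\le s'\le s+N\varepsilon$ is invariant under $f_\pi$ for large $j$.

*(b) A gradient inequality.* Both $a$ and $\nabla a$ vanish on the graph of $\pi^*$. Hence, on the convex set $\Omega$, the function $a_\pi(x)=a(x,\pi(x))$ is $O(\varepsilon^2)$ and has Lipschitz constant $O(\varepsilon)$. By invariance and (1), the same holds for $W=\sum_t\gamma^ta_\pi\circ f_\pi^t$.

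For $y\in\Omega'=\mathcal E_{s+N\varepsilon/2}$, use the notation of Lemma A.1 and define
$$q(y)=\tfrac12\sum_{t\ge0}\gamma^t\Phi_t^\top\nabla_xa(y_t,u_t),\qquad\Phi_t=D_xf(y_{t-1},u_{t-1})\cdots D_xf(y_0,u_0).$$
Assumption II.1 gives $\|\Phi_t\|\le M\beta^t$, so the $t$-th term is $O(\varepsilon(\gamma\beta)^t)$.

Fix $T$ and let $h/2\le\|d\|\le h$. For $t\le T$, we have $x_t\in\Omega$ for large $j$, and $x_t-y_t=\Phi_td+o(\|d\|)$. Taylor expansion and (10) give
$$a(x_t,u_t)-a(y_t,u_t)=\nabla_xa(y_t,u_t)^\top\Phi_td+o(\varepsilon\|d\|).$$
The terminal term in Lemma A.1 is $O((\gamma\beta)^T\varepsilon\|d\|)$, and $\mathcal S_\zeta(\pi)=o(\varepsilon\|d\|)$. Therefore
$$W(y+d)-W(y)\ge2q(y)^\top d-\big[O((\gamma\beta)^T)+o(1)\big]\varepsilon\|d\|,\tag{11}$$
where $o(1)\to0$ as $j\to\infty$ for fixed $T$, uniformly in $y$ and $d$.

*(c) Rescaling.* Choose $\bar x_0\in\mathcal E_s$ with $\|e(\bar x_0)\|=\varepsilon$, and let $\bar x_t=f_\pi^t(\bar x_0)\in\mathcal E_s$. On $|z|_*\le N/2$, the functions
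$$\varepsilon^{-1}e(\bar x_t+\varepsilon z),\qquad\varepsilon^{-2}W(\bar x_t+\varepsilon z)$$
are bounded and Lipschitz, uniformly in $j$ and $t$. By the Arzelà–Ascoli theorem and a diagonal argument, they converge locally uniformly along a subsequence to functions $e_t$ and $W_t$ on $\mathbb R^n$. We may also assume that $\bar x_t\to x_t^\infty$ for each $t$. Note that $\|e_0(0)\|=1$.

At the point $(x_t^\infty,\pi^*(x_t^\infty))$, put
$$A_t=D_xf,\qquad B_t=D_uf,\qquad K_t=D\pi^*,\qquad H_t=\tfrac12\nabla^2_{uu}a\succeq\mu I.$$
The map $\pi_t(z)=K_tz+e_t(z)$ is $\alpha$-Lipschitz, being the limit of $\varepsilon^{-1}[\pi(\bar x_t+\varepsilon z)-\pi^*(\bar x_t)]$. The maps $\varepsilon^{-1}[f_\pi(\bar x_t+\varepsilon z)-\bar x_{t+1}]$ converge to
$$F_t(z)=A_tz+B_t(\pi_t(z)-\pi_t(0)).$$
Thus (1) gives the second bound in (8), and $W=a_\pi+\gamma W\circ f_\pi$ gives (6).

Differentiating $\nabla_ua(x,\pi^*(x))=0$ shows that $D_u\nabla_xa=-2K_t^\top H_t$ at the limit point. The series for $\varepsilon^{-1}q(\bar x_t+\varepsilon z)$ is dominated by a geometric series. It therefore converges locally uniformly to
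$$q_t=-\sum_{k\ge0}\gamma^k(A_{t+k-1}\cdots A_t)^\top K_{t+k}^\top H_{t+k}\;e_{t+k}\circ F_{t+k-1}\circ\cdots\circ F_t.$$
These maps satisfy (7) and are uniformly bounded. They are uniformly Lipschitz because $\gamma\beta^2<1$.

It remains to check that $\nabla W_t=2q_t$. Fix $z\ne z'$. Since $h/\varepsilon\to0$, the segment from $\bar x_t+\varepsilon z$ to $\bar x_t+\varepsilon z'$ can be cut into equal steps of length in $[h/2,h]$. Sum (11) over these steps and divide by $\varepsilon^2$. Letting $j\to\infty$ and then $T\to\infty$ gives
$$W_t(z')-W_t(z)\ge2\int_0^1q_t(z+\tau(z'-z))^\top(z'-z)\,d\tau.\tag{12}$$
Exchanging $z$ and $z'$ gives equality, so $\nabla W_t=2q_t$.

We have constructed a limit system to which Lemma A.4 applies. This contradicts $\|e_0(0)\|=1$.

In the LQ setting, replacing $\pi$ by $\pi(r\,\cdot)/r$ and $\zeta$ by $\zeta/r$ reduces the statement to $r=1$. Hence $C$ is independent of $r$. ∎

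### D. Proof of Theorem III.2

Let $C$ be the constant of Theorem III.1 for $\Pi_{\alpha^*}$, and take $\kappa=\min\{1/(4C^2),\,1/(2MC)\}$.

*(i) Lower bound.* Let $v$ be a unit vector with $\|Kv\|=\alpha^*$, and let $x=rv/(2M)\in\mathcal E_{r/2}$. For $\pi\in\Pi_\alpha$,
$$\|e(x)-e(-x)\|\ge(\alpha^*-\alpha)r/M.$$
Applying Theorem III.1 at $\pm x$ proves the bound.

*(ii) Upper bound.* Take $\pi(x)=(\alpha/\alpha^*)Kx$. For $\alpha$ near $\alpha^*$, the closed loop contracts $|\cdot|_*$ by the factor $(1+\lambda)/2$, so $\pi\in\Pi_\alpha$. The nominal errors $u_t-Kx_t$ are $O((\alpha^*-\alpha)r)$, and disturbances change them by $O(\zeta)$. By (3), the regret is at most $\kappa r^2$ for $\alpha$ near $\alpha^*$, and $\mathcal S_\zeta(\pi)$ obeys the stated bound.

*(iii) Exact constant.* By scaling, take $r=1$. The expert is feasible, so it suffices to consider feasible policies with $\mathcal S_\zeta(\pi)\le\mathcal S_\zeta(\pi^*)$. For these, Theorem III.1 gives $\|e\|=O(\zeta)$ on $\Omega=\mathcal B_{1/(2M)}$.

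In the Frobenius norm, $\|K+De\|_F^2\le m(\alpha^*)^2=\|K\|_F^2$ almost everywhere. The divergence theorem then yields
$$\int_\Omega\|De\|_F^2\le-2\int_\Omega\operatorname{tr}(K^\top De)=O(\zeta).\tag{13}$$

Let $x_0\in\mathcal B_{1/(4M^2)}$, so that $\|\Lambda^tx_0\|\le1/(4M)$. We have $x_{t+1}=\Lambda x_t+B(K\delta_t+e(y_t))$. By induction, there is a constant $L$ such that, for small $\zeta$ and any disturbances, $x_t$ and $y_t$ stay within $L\zeta$ of $\Lambda^tx_0$.

Fix $T$. The matrix $\Lambda=(I+\gamma BR^{-1}B^\top P)^{-1}A$ is invertible. Averaging over $x_0$ and using (13), we find an $x_0$ with
$$\sum_{t<T}\int_{\mathcal B_L}\|De(\Lambda^tx_0+\zeta z)\|_F^2\,dz\le C_T\,\zeta.$$
For $t<T$, the functions $z\mapsto\zeta^{-1}e(\Lambda^tx_0+\zeta z)$ are bounded and equi-Lipschitz on $\mathcal B_L$. Their gradients tend to zero in $L^2$, so all their uniform limits are constant. Hence their oscillations tend to zero, uniformly over the policies considered.

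Let $v$ be a unit vector maximizing $\|Kv\|_H$. Choose $\delta_t=\pm\zeta v$, with the sign such that $e(\Lambda^tx_0)^\top HK\delta_t\ge0$. With $\bar x_t=f_\pi^t(x_0)$, we get for $t<T$
$$\|K\delta_t+e(y_t)\|_H^2-\|e(\bar x_t)\|_H^2\ge\|H^{1/2}K\|^2\zeta^2-o(\zeta^2).$$
For $t\ge T$, this difference is at least $-O(\zeta^2)$. By (3) and (4),
$$\mathcal S_\zeta(\pi)\ge\big(1-O(\gamma^T)-o(1)\big)\mathcal S_\zeta(\pi^*).$$
Let $\zeta\to0$ and then $T\to\infty$. ∎

### E. Proof of Theorem IV.1

*(i) implies (ii).* By (1) and $\pi(0)=0$, we have $\|f_\pi^t(x)\|\le M\beta^t\|x\|$. Hence $W=\sum_t\gamma^t\|e\circ f_\pi^t\|_H^2$ is finite, and
$$|W(x)-W(x')|\le C(\|x\|+\|x'\|)\|x-x'\|.$$
The map $q=-\sum_t\gamma^t(KA^t)^\top H\,e\circ f_\pi^t$ is Lipschitz and satisfies (7).

In Lemma A.1 we now have $x_t=y_t+A^td$. Dropping the nonnegative terms $\|KA^td\|_H^2$, we obtain, for $y,y+d\in\mathcal B_r$ and $\|d\|\le h$,
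$$W(y+d)-W(y)\ge2q(y)^\top d-C_r(\gamma\beta^2)^T\|d\|-\mathcal S_\zeta(\pi).$$
Sum along a segment, as for (12). Let $\zeta\to0$ along a sequence given by (i), and then let $T\to\infty$. Since $r$ is arbitrary, $\nabla W=2q$ on $\mathbb R^n$.

Thus $\pi_t=\pi$, $W_t=W$ and $b_t=0$ form a limit system of LQ type. By Lemma A.3, $V^\pi$ is convex, and there is a closed convex set $U$ with
$$\pi(x)\in U,\qquad g(x)^\top(u-\pi(x))\ge0\quad\text{for all }u\in U.$$
The convex function $u\mapsto c(x,u)+\gamma V^\pi(Ax+Bu)$ has gradient $2g(x)$ at $\pi(x)$. Therefore
$$V^\pi(x)\le c(x,u)+\gamma V^\pi(Ax+Bu)\qquad(u\in U).\tag{14}$$
Along any $U$-valued input sequence of finite cost, $\gamma^tV^\pi(x_t)\le C\gamma^t\|x_t\|^2\to0$. Iterating (14) shows that this cost is at least $V^\pi(x_0)$.

*(ii) implies (iii).* The constrained optimal value $V=V^\pi$ is convex and satisfies (14). Applying the optimal inputs for $y$ from $y\pm d$ gives
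$$V(y+d)+V(y-d)-2V(y)\le2\sum_t\gamma^t\|A^td\|_Q^2\le C\|d\|^2.$$
A convex function with this property has a Lipschitz gradient. For fixed $y$, consider
$$x\mapsto c(x,\pi(y))+\gamma V(Ax+B\pi(y))-V(x).\tag{15}$$
This function is nonnegative and vanishes at $x=y$. Its gradient is Lipschitz with a constant independent of $y$, so it is at most $C\|x-y\|^2$. Summing along a perturbed trajectory gives $V_\delta^\pi\le V+C\zeta^2/(1-\gamma)$.

Clearly (iii) implies (i).

*The final assertion.* For closed convex $U\ni0$, the zero input has finite cost. By strong convexity, a unique optimal input sequence exists from each state. The preceding argument therefore applies and gives (iii).

Put $p=\nabla V/2$ and $x^+=f_\pi(x)$. The gradient of (15) vanishes at $x=y$, which gives $p(x)=Qx+\gamma A^\top p(x^+)$. Let $\Delta$ denote differences between two optimal trajectories. Optimality over $U$ gives $\Delta u^\top(R\Delta u+\gamma B^\top\Delta p^+)\le0$, and so
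$$\Delta p^\top\Delta x\ge\|\Delta x\|_Q^2+\|\Delta u\|_R^2+\gamma(\Delta p^+)^\top\Delta x^+.$$
Since $0\le\Delta p^\top\Delta x\le C\|\Delta x\|^2$, the policy is Lipschitz and $\gamma^t\Delta p_t^\top\Delta x_t$ decays geometrically. This quantity dominates $\gamma^t\|\Delta x_t\|_Q^2$, which proves (1) for suitable $M,\beta$. ∎

### F. Proof of Theorem IV.2

Let $\mathcal H$ be the Hilbert space of sequences in $\mathbb R^m$ with squared norm $\sum_t\gamma^t\|\cdot\|_H^2$. Define $G:\mathbb R^n\to\mathcal H$ by $Gd=(KA^td)_t$, so that $\|G\|^2=\sigma$.

*(a) Lower bound.* Let $\mathbf e(y)=(u_t-Kx_t)_t$ along the nominal trajectory from $y$. By (3), $W(y)=\|\mathbf e(y)\|^2$. Choose $d$ with $\|d\|=\zeta$ and $\|Gd\|^2=\sigma\zeta^2$.

From $y\pm d$, the admissible disturbances $\delta_t=\mp A^td$ reproduce all measurements of the trajectory from $y$. For $y\pm d\in\mathcal B_r$, this gives
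$$\|\mathbf e(y)\mp Gd\|^2\le W(y\pm d)+\mathcal S_\zeta.$$
Adding the two inequalities yields
$$W(y+d)+W(y-d)-2W(y)\ge2(\sigma\zeta^2-\mathcal S_\zeta).$$
Put $N=r/\zeta$ and $w_k=\frac12[W(kd)+W(-kd)]$. By induction, $w_{k+1}-w_k\ge(2k+1)(\sigma\zeta^2-\mathcal S_\zeta)$ for $0\le k<N$. Since $w_0\ge0$,
$$\mathcal R\ge w_N\ge N^2(\sigma\zeta^2-\mathcal S_\zeta),$$
which is the claimed inequality.

*(b) Attainment.* As $\mathcal H$ is infinite-dimensional, there is a linear map $G':\mathbb R^n\to\mathcal H$ whose range is orthogonal to that of $G$ and which satisfies $\|G'y\|=\|Gy\|$. Set
$$\mathbf e(y)=-(1-\theta)Gy+\sqrt{\theta(1-\theta)}\,G'y.$$
Use the controller
$$\hat x_0=y_0,\qquad u_t=K\hat x_t+\mathbf e(y_0)_t,\qquad\hat x_{t+1}=A\hat x_t+Bu_t.$$
With $d=x_0-y_0$, identity (3) shows that its excess cost is
$$\|\mathbf e(y_0)-Gd\|^2=(1-\theta)\|Gx_0\|^2+\theta\|Gd\|^2.$$
Taking suprema gives $\mathcal R=(1-\theta)\sigma r^2$ and $\mathcal S_\zeta=\theta\sigma\zeta^2$. ∎
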